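# A Short Proof of the Curse of Memory in State-space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the inverse approximation theorem of Wang and Li (2024): a target that is stably approximated by state-space models (SSMs) without reparameterization has exponentially decaying memory. The main step compares two perturbed models that differ in a single bias. If the corresponding neuron is near the stability boundary, its two states drift apart at least linearly, so they cannot both be bounded. Variation of constants and a triangle inequality finish the proof. The argument treats all depths at once, needs no monotonicity of the activation, and identifies the polynomial in the multi-layer bound. A separate argument shows that the assumption of bounded hidden states can be removed for Hurwitz models.

## 1 Introduction

How long a model remembers its input is a basic question in sequence modeling. State-space models such as S4 (Gu et al., 2022) alternate linear recurrences with pointwise nonlinearities, and they do well on tasks with long dependencies. Wang and Li (2024, Theorem 3.3) showed that the architecture alone does not account for this. When the recurrent weights are parameterized directly, an approximation that withstands weight perturbations of a fixed size is possible only for targets that forget exponentially fast. This is the "curse of memory" for SSMs.

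Their proof first keeps the recurrent eigenvalues away from zero, then estimates the memory of each model, and finally passes to the target. The middle stage is a direct computation. The other two rest on two preliminary arguments and four lemmas. **We show that the first stage reduces to one scalar differential equation, and the last to a triangle inequality at a fixed time.**

The contributions are the following.

1. We prove the theorem, for one layer and for $\ell$ layers, in three short steps with no auxiliary lemmas.
2. The same proof gives a slightly stronger bound. The factor $d+1$ becomes $\sqrt d$, and the unspecified polynomial becomes $t^{\ell-1}/(\ell-1)!$.
3. Like the original proof, ours applies the bounded-state assumption to perturbed models. As a supplement, we show how to **dispense with that assumption** by using the perturbation error itself.

**Notation.** Sequences are written in bold. For vectors, $|\cdot|_2$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $|\cdot|_2$ is the operator norm. The input dimension is $d$, the hidden dimension is $m$, and the depth is $\ell$. Superscripts on states index layers. The $e_i$ are the coordinate vectors, and $\mathbf 1=\sum_i e_i$. At a jump of the input, time derivatives are taken from the right.

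## 2 Background

This section recalls the models, the approximation problem and the notion of memory. The definitions are those of Wang and Li (2024).

### 2.1 State-space models

An $\ell$-layer SSM maps an input $\mathbf x=\{x_t\}$ to an output $\{\hat y_t\}$ by

$$
\frac{dh^k_t}{dt}=\Lambda_k h^k_t+U_k z^{k-1}_t+b_k,\qquad z^k_t=\sigma(h^k_t)\quad(1\le k\le\ell),\qquad z^0_t=x_t,\qquad \hat y_t=c^\top z^\ell_t. \tag{1}
$$

Here $h^k_t\in\mathbb R^m$, each $\Lambda_k$ is real and diagonal, and $\sigma$ acts entrywise. We call a coordinate of $h^k$ a *neuron*. The weights are collected in $\theta$, and $|\theta|_2$ is the largest of the norms of the blocks $\Lambda_k,U_k,b_k,c$.

All inputs that we use vanish for $t<0$. As in the original proof, the model starts from $h^k_0=0$. Remark A.1 covers a state prescribed at $t=-\infty$.

A model is *Hurwitz* if all eigenvalues of its recurrent matrices have negative real part. A Hurwitz linear system with convergent forcing has a convergent state. Hence, layer by layer, a Hurwitz model with zero input converges to its *rest state* $\bar h$, which is determined by

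$$
\Lambda_k\bar h^k+U_k\bar z^{k-1}+b_k=0,\qquad \bar z^k=\sigma(\bar h^k),\qquad \bar z^0=0. \tag{2}
$$

### 2.2 Sequence modeling as functional approximation

A target is a family of functionals $\mathbf H=\{H_t\}$, with output $H_t(\mathbf x)$ at time $t$. It is *time-homogeneous* if delaying the input delays the output by the same amount. The model (1) defines a family $\widehat{\mathbf H}(\cdot;\theta)$. Errors are measured by

$$
\|\mathbf F\|_{W^{1,\infty}}=\sup_t\Big(\|F_t\|_\infty+\Big\|\frac{dF_t}{dt}\Big\|_\infty\Big),\qquad 
\|F\|_\infty=\sup_{\mathbf x\ne\mathbf 0}\frac{|F(\mathbf x)|}{\sup_t|x_t|_\infty+1}+|F(\mathbf 0)|.
$$

For $x\in\mathbb R^d$ and $T\ge0$, the *step input* $\mathbf u^{x,T}$ equals $0$ before time $T$ and $x$ from then on. As in the original proof, the norm applies to step inputs. (One may instead take the supremum over continuous inputs and define values on steps as limits along continuous inputs of the same height. This changes nothing, because a Lipschitz bound in $t$ survives pointwise limits.)

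### 2.3 Memory function and stable approximation

**Definition 2.1 (Memory function).** The memory function of $\mathbf H$ is

$$
\mathcal M(\mathbf H)(t)=\sup_{x\neq0}\frac{\big|\frac{d}{dt}H_t(\mathbf u^{x,0})\big|}{|x|_\infty+1}.
$$

**Definition 2.2 (Stable approximation).** Given weights $\theta_m$ for each hidden dimension $m$, put

$$
E_m(\beta)=\sup_{|\tilde\theta-\theta_m|_2\le\beta}\|\mathbf H-\widehat{\mathbf H}(\cdot;\tilde\theta)\|_{W^{1,\infty}},\qquad E(\beta)=\limsup_{m\to\infty}E_m(\beta).
$$

For $\beta_0>0$, the models *$\beta_0$-stably approximate* $\mathbf H$ if $E(0)=0$ and $E$ is a continuous real function on $[0,\beta_0]$.

In Definition 2.4 of Wang and Li (2024), the perturbed recurrent matrices range over $\mathbb R^{m\times m}$, and we follow this. Our proof of Theorem 3.3 uses only diagonal ones.

## 3 Main results

We first state the theorem and compare its two proofs. We then examine the role of the bounded-state assumption.

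### 3.1 Curse of memory in SSMs

**Assumption 3.1.** For each $\beta<\beta_0$ and all large $m$, every model (1) within distance $\beta$ of $\theta_m$ has bounded hidden states on each step input.

The corresponding assumption of Wang and Li does not specify which weights it covers, but their Lemma C.10 applies it along perturbed trajectories. We have made this explicit. Their bound is uniform in $m$, while ours may depend on the model and the input.

**Assumption 3.2.** The activation is continuously differentiable, with $|\sigma'|\le L_0$.

**Theorem 3.3 (Curse of memory in SSMs).** *Let a time-homogeneous target $\mathbf H$ be $\beta_0$-stably approximated by $\ell$-layer SSMs with $\theta_{\max}:=\sup_m|\theta_m|_2<\infty$. Under Assumptions 3.1 and 3.2,*

$$
\mathcal M(\mathbf H)(t)\le \sqrt d\,L_0^{\ell}\,\theta_{\max}^{\ell+1}\,\frac{t^{\ell-1}}{(\ell-1)!}\,e^{-\beta_0t},\qquad t\ge0. \tag{3}
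$$

For every $\beta<\beta_0$, this implies both bounds of the original theorem:

- for one layer, $\mathcal M(\mathbf H)(t)\le(d+1)L_0\theta_{\max}^2e^{-\beta t}$;
- for $\ell$ layers, $\mathcal M(\mathbf H)(t)\le(d+1)L_0^\ell\theta_{\max}^{\ell+1}P(t)e^{-\beta t}$ with $\deg P\le\ell-1$.

The original statement also assumes that $\sigma$ is strictly increasing, and that $\mathbf H$ is bounded, causal, continuous, regular and has decaying memory. We do not use these hypotheses.

The proof is in Appendix A.1. Table 1 shows what it replaces.

*Table 1. The two proofs. References in the middle column are to Wang and Li (2024).*

| Stage | Original proof | This proof |
|---|---|---|
| Eigenvalue bound | Pointwise continuity by Grönwall's inequality (Appendix C.1); decaying memory (Appendix C.2); a lower bound on $\sigma'$ (Lemma C.9); a basis of perturbed readouts (Lemma C.10); hyperbolic perturbations (Lemma C.11) | One scalar equation, valid in any layer |
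| Memory of a model | Separate computations for one and two layers; general depth stated | One recursion |
| Passage to the target | A change of variable and completeness of $C([0,1])$ (Lemma C.12) | Triangle inequality at a fixed time |

The main saving comes from working with the hidden states directly. The original argument shows that the output velocity tends to zero, and must then undo the readout and the activation to reach the hidden velocity. We subtract two hidden trajectories instead. The input and all lower layers cancel in the difference, so neither the activation nor the depth enters this stage.

### 3.2 On the assumption of bounded hidden states

One might wish to impose Assumption 3.1 only on the unperturbed models, or not at all. The next result allows this for models on the stable side of the boundary, that is, under the stability condition $\max_i\lambda_i<0$ that Wang and Li state after their theorem. It is not needed for Theorem 3.3.

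**Theorem 3.4 (No bound on the states is needed).** *If the unperturbed models $\theta_m$ are Hurwitz, then Theorem 3.3 holds without Assumption 3.1.*

The proof is in Appendix A.2. Given one slow neuron, a small rank-one change of the recurrent matrix can place the other $m-1$ neurons of its layer anywhere. A change of readout then produces an error that is unbounded in $m$.

This argument runs only Hurwitz models, so it does not matter whether unstable models are admitted in the supremum defining $E_m$. It does use the non-diagonal perturbations that Definition 2.2 allows. We make no claim for the variant that forbids these and also admits perturbed models with unbounded states, which the original proof does not treat either.

## 4 Related works

**RNN.** Li et al. (2021, 2022) formulated the curse of memory and proved an inverse approximation theorem for linear RNNs. Wang, Li and Li (2024) introduced the nonlinear memory function and stable approximation, and treated nonlinear RNNs. The plan of deducing an eigenvalue bound from stability under perturbation comes from their work.

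**SSM.** Wang and Xue (2023) showed, by induction over layers, that a fixed stable SSM has exponentially decaying memory. The closest work is Wang and Li (2024), which contains the only earlier proof of the theorem that we know. We keep its three-stage outline and its shift of the eigenvalues. Our Step 2 is its two-layer computation, iterated. That paper also perturbs biases and readouts, in order to control initial and hidden velocities. Its further results on reparameterization are outside our scope. Song (2026) obtains related lower bounds in forecasting risk, taking uniform contraction as a hypothesis.

**Perturbations of linear systems.** That an integrator turns a constant offset into a linear drift is a textbook fact of control theory. The distance from a stable matrix to instability is the stability radius of Hinrichsen and Pritchard (1986). The rank-one corrections in Appendix A.2, which make a prescribed vector solve a linear system, are the standard backward-error construction (Rigal and Gaches, 1967).

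## 5 Conclusion

In this paper, we have reduced the curse of memory in SSMs to three elementary steps. A neuron within the perturbation radius of the stability boundary can be made to drift, so no such neuron exists. Every layer therefore forgets at a rate at least equal to that radius. The resulting bound does not depend on the width, so the target inherits it.

## Appendix A Proofs for theorems

Appendix A.1 contains the whole proof of the main theorem, followed by two remarks on variants of the model. Appendix A.2 proves the supplement.

### A.1 Proof for Theorem 3.3

*Proof.* Fix $0<\beta<\beta_0$ and a large $m$.

**Step 1: every diagonal entry of every $\Lambda_k$ is at most $-\beta$.** Suppose a neuron has recurrent weight $\lambda>-\beta$. Raise this weight to $\lambda+\beta>0$. Run the resulting model twice on the same step input, the second time with this neuron's bias also raised by $\beta$. Both models are within distance $\beta$ of $\theta_m$.

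The neuron receives the same signal from below in both runs, so the difference $\delta_t$ of its two states satisfies

$$
\frac{d\delta_t}{dt}=(\lambda+\beta)\delta_t+\beta,\qquad \delta_0=0.
$$

Hence $\delta_t\ge\beta t$, which contradicts Assumption 3.1.

**Step 2: the response from rest.** Start the model $\theta_m$ at its rest state, apply the constant input $x$, and put $v^k_t=dh^k_t/dt$. By (2), $v^1_0=U_1x$ and $v^k_0=0$ for $k\ge2$. Differentiating (1) and applying variation of constants gives

$$
v^1_t=e^{\Lambda_1t}U_1x,\qquad 
v^k_t=\int_0^te^{\Lambda_k(t-s)}\,U_k\operatorname{Diag}\big(\sigma'(h^{k-1}_s)\big)\,v^{k-1}_s\,ds\quad(k\ge2).
$$

By Step 1, $|e^{\Lambda_kt}|_2\le e^{-\beta t}$ for $t\ge 0$. Therefore

$$
e^{\beta t}|v^1_t|_2\le\sqrt d\,\theta_{\max}|x|_\infty,\qquad 
e^{\beta t}|v^k_t|_2\le L_0\theta_{\max}\int_0^te^{\beta s}|v^{k-1}_s|_2\,ds.
$$

Integrating $\ell-1$ times yields

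$$
\Big|\frac{d\hat y_t}{dt}\Big|\le L_0\theta_{\max}|v^\ell_t|_2\le B_\beta(t)\,|x|_\infty,\qquad 
B_\beta(t):=\sqrt d\,L_0^\ell\theta_{\max}^{\ell+1}\frac{t^{\ell-1}}{(\ell-1)!}e^{-\beta t}. \tag{4}
$$

**Step 3: the target.** Fix $x$ and $t\ge0$. For any delay $T\ge0$, time-homogeneity and the triangle inequality give

$$
\Big|\frac{d}{dt}H_t(\mathbf u^{x,0})\Big|
=\Big|\frac{d}{dt}H_{T+t}(\mathbf u^{x,T})\Big|
\le\Big|\frac{d}{dt}\widehat H_{T+t}(\mathbf u^{x,T};\theta_m)\Big|+(|x|_\infty+1)E_m(0).
$$

The first term on the right is a fixed continuous function of the model's state at time $T$. As $T\to\infty$, that state tends to the rest state, where (4) applies. Thus

$$
\mathcal M(\mathbf H)(t)\le B_\beta(t)+E_m(0).
$$

Let $m\to\infty$ and then $\beta\uparrow\beta_0$ to obtain (3). ∎

**Remark A.1 (State prescribed at $-\infty$).** Suppose (1) is solved on the whole line, with the state prescribed at $-\infty$. A neuron with recurrent weight $\mu>0$ then has no determined state, since any multiple of $e^{\mu t}$ can be added to it. So $E_m(\beta)$ is defined only if no $\Lambda_k+\beta I$ has a positive entry. In this convention Step 1 is automatic, without Assumption 3.1 and with diagonal perturbations alone. The model is at rest when the step arrives, and Steps 2 and 3 are unchanged.

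**Remark A.2 (Models without biases).** The two-layer example of Wang and Li omits the biases. If biases are absent or may not be perturbed, replace Step 1 by the following argument.

Let a neuron have weight $\lambda>-\beta$. Fix a step input, and let $g_t$ be the corresponding entry of $U_kz^{k-1}_t+b_k$, which is bounded. If $\lambda$ is replaced by any $\mu\in(\max(\lambda,0),\lambda+\beta)$, the neuron's state becomes $e^{\mu t}\int_0^te^{-\mu s}g_s\,ds$. Assumption 3.1 forces $\int_0^\infty e^{-\mu s}g_s\,ds=0$ for all these $\mu$.

A bounded measurable function whose Laplace transform vanishes on an open interval of positive numbers is zero almost everywhere, by analyticity and Lerch's uniqueness theorem (Widder, 1941, Chapter II). So the neuron stays at $0$ on every step input. Resetting the weights of all such neurons to $-\beta$ changes no step response, and Steps 2 and 3 apply to the reset model.

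### A.2 Proof for Theorem 3.4

*Proof.* If $\sigma\equiv0$, every model has zero output and the claim is trivial. Otherwise fix $a$ with $\sigma(a)\neq0$, and fix $0<\beta<\beta_0$. Steps 2 and 3 do not use Assumption 3.1, so it suffices to prove the conclusion of Step 1 for all large $m$.

Let $A_k(m)$ be the supremum of $|\bar z^k|_2$ over all Hurwitz models within distance $\beta$ of $\theta_m$, with recurrent matrices not necessarily diagonal.

**(i) If $\Lambda_k$ has an entry $\lambda_i\in(-\beta,0)$, then $A_k(m)\ge\sqrt{m-1}\,|\sigma(a)|$.**

Leave the other layers unchanged. After a small change of $b_k$, the vector $g=U_k\bar z^{k-1}+b_k$ has $g_i\ne0$. For a real number $R$ of the same sign as $g_i$, set

$$
p=Re_i+a\sum_{j\ne i}e_j,\qquad W=\Lambda_k-\frac{(\Lambda_kp+g)\,e_i^\top}{R}.
$$

Then $Wp+g=0$. The matrix $W$ is diagonal outside one column, so its eigenvalues are its diagonal entries. These are $-g_i/R$ and the $\lambda_j$ with $j\neq i$, all of which are negative. As $|R|\to\infty$, we have $|W-\Lambda_k|_2\to|\lambda_i|<\beta$. For large $|R|$, replacing $\Lambda_k$ by $W$ is therefore admissible and gives $\bar h^k=p$. This proves (i).

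**(ii) For $k\ge2$, if $A_{k-1}(m)\to\infty$ along a sequence of $m$, then so does $A_k(m)$.**

Perturb the first $k-1$ layers admissibly so that $z=\bar z^{k-1}$ satisfies $|z|_2\to\infty$. Fix an integer $n$ and take $m\ge n$. Let $r=a\Lambda_k\mathbf 1+U_kz+b_k$. Form $r'$ by keeping the $n$ entries of $r$ of smallest absolute value and setting the others to zero. Then

$$
|r'|_2\le\sqrt{n/m}\,|r|_2\le\sqrt{n/m}\;\theta_{\max}\big(|a|\sqrt m+|z|_2+1\big)=o(|z|_2).
$$

So for large $m$ we may replace $U_k$ by $U_k-r'z^\top/|z|_2^2$. By (2), the $n$ selected neurons then rest at $a$. Hence $A_k(m)\ge\sqrt n\,|\sigma(a)|$ eventually. Since $n$ is arbitrary, (ii) follows.

**(iii) $\beta A_\ell(m)\le E_m(\beta)$.**

Take an admissible Hurwitz model with $\bar z^\ell\ne0$. Give it the two readouts $c\pm\beta\bar z^\ell/|\bar z^\ell|_2$, where $c$ is the unperturbed readout. On zero input, both outputs stay within $E_m(\beta)$ of $H_t(\mathbf 0)$, and their difference tends to $2\beta|\bar z^\ell|_2$. This proves (iii).

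If the conclusion of Step 1 failed for infinitely many $m$, it would fail infinitely often in one fixed layer. Then (i), (ii) and (iii) would give $E(\beta)=\infty$, contrary to stable approximation. ∎
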